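# Inferring Diffusion Networks with No Loss in Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion network can be inferred from the times at which contagions reach its nodes. The NetInf algorithm does this greedily, and its $k$ edges achieve a $1-1/e$ fraction of the best possible gain in log-likelihood. This constant is optimal for $k$ edges. We ask how many edges suffice to raise it to $1$.

Suppose the data contain at most $Dk$ infections. We give a randomized polynomial-time algorithm that extends the NetInf network to one with

$$k\left(\ln D-\left(\tfrac12-o(1)\right)\ln\ln\ln D\right)$$

edges that is at least as likely as every $k$-edge network. The result holds both when a cascade is scored by its best propagation tree and when all trees are summed. The leading term is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and it is half that of the best earlier bound known to us. The negative second term appears to be new even for set cover, where it improves the ratio for sets of size $D$ from $\ln D-O(1)$ by an unbounded amount.

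## 1. Introduction

When news or a disease spreads through a population, we can often record when each individual was reached, but seldom by whom. Gomez-Rodriguez, Leskovec and Krause [2010] proposed to recover the hidden network by maximizing the likelihood of these records over all networks with $k$ edges. They proved that their objective is submodular, so that their greedy algorithm, NetInf, attains a $1-1/e$ fraction of the optimum. Gomez-Rodriguez and Schölkopf [2012] obtained the same guarantee for the likelihood that sums over all propagation trees.

The problem contains maximum coverage, so no larger constant is possible with $k$ edges [Feige 1998]. The natural remedy is to allow more edges. After $jk$ steps, the greedy algorithm has a $1-e^{-j}$ fraction of the $k$-edge optimum. This bound never reaches $1$, and the greedy algorithm may need a number of edges linear in the size of the data to close the gap.

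**Our approach to lossless inference.** We develop NetMatch, an algorithm that closes the gap. Its overhead depends only on $D$, the number of observed infections per edge of the budget. The table lists the earlier results known to us, as bounds on the number of edges divided by $k$. NetMatch achieves $\ln D-(\frac12-o(1))\ln\ln\ln D$ in all three cases.

| Objective | Earlier bound |
|---|---|
| Best tree | $1+2\ln D$, through non-metric $k$-median [Young 2025] |
| All trees | Depends on the numerical values in the input [Wolsey 1982] |
| Set cover, a special case | $\ln D+O(1)$ (see Section 5) |

The proof has two parts. First, we reduce both likelihoods to a covering problem at a cost of only $O(k)$ extra edges. This gives the optimal leading term.

Second, we show that random sampling leaves behind an unusually easy covering problem. After sampling from a fractional cover for a long time, the surviving elements have a much cheaper fractional cover than the original one. We can therefore stop sampling early, which gives the second term. This term is an asymptotic improvement and is not visible at practical values of $D$.

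Section 2 states the problem and a lower bound. Section 3 presents the algorithm and its guarantee, and Section 4 proves the covering theorem behind it. Sections 5 and 6 discuss related work and open questions.

## 2. Lossless network inference problem

We recall the two likelihoods and put them in a common form. Throughout, $r^+=\max(r,0)$, constants in $O(\cdot)$ are absolute, and $x(A)=\sum_{i\in A}x_i$ for a vector $x$.

### 2.1 Cascade likelihoods

A cascade $c$ lists the times at which a contagion hit the nodes. The nodes hit first are its sources. We allow several sources, as does the hardness proof of Gomez-Rodriguez et al. [2010]. Every other hit node $v$ gives an *infection* $a=(c,v)$. Let $N$ be the total number of infections.

A propagation tree assigns to each infection $(c,v)$ a parent $u$ that was hit earlier. In a network $G$, this choice contributes a factor $\beta P_c(u,v)$ if $(u,v)\in G$, and $\varepsilon P_c(u,v)$ otherwise. Here $0<\varepsilon<\beta$ and $P_c(u,v)>0$ are given rational numbers. As in the NetInf objective, factors for edges that fail to transmit are omitted.

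Parents can be chosen independently, so the maximum and the sum over trees both factorize over infections. The gain in log-likelihood over the empty network is therefore $F(G)=\sum_a f_a(G)$, with $f_a$ as follows. For $a=(c,v)$ and a candidate edge $i=(u,v)$,

$$\text{best tree:}\quad f_a(G)=\max\Big(0,\max_{i\in G}w_{ai}\Big),\qquad e^{w_{ai}}=\frac{\beta}{\varepsilon}\cdot\frac{P_c(u,v)}{\max_{u'}P_c(u',v)};$$

$$\text{all trees:}\quad f_a(G)=\ln\Big(1+\sum_{i\in G}e^{w_{ai}}\Big),\qquad e^{w_{ai}}=\Big(\frac{\beta}{\varepsilon}-1\Big)\frac{P_c(u,v)}{\sum_{u'}P_c(u',v)}.$$

The index $u'$ ranges over earlier nodes, and $w_{ai}=-\infty$ if edge $i$ cannot explain $a$. Our algorithm works for arbitrary weights $w_{ai}$.

Let $\psi(r)=r^+$ for the best tree and $\psi(r)=\ln(1+e^r)$ for all trees. In both cases, for $i\notin G$,

$$f_a(G\cup\{i\})-f_a(G)=\psi\big(w_{ai}-f_a(G)\big).\tag{1}$$

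### 2.2 Problem statement

Let $\mathrm{OPT}=\max_{|G|\le k}F(G)$.

**Problem 1.** *Given a budget $k$ and cascades with $N\le Dk$ infections, find a network $\hat G$ with $F(\hat G)\ge\mathrm{OPT}$ and as few edges as possible.*

Running NetInf for longer is not enough. Arrange the infections in two rows and $m\ge3$ columns. For each row and each column, let one edge have weight $1$ on its infections. Let one more edge have weight $1-2^{-j}$ on column $j$, for every $j$. The two row edges are optimal. NetInf takes the extra edge and then every column, so it needs $N/2+1$ edges.

Some overhead is unavoidable. Trevisan [2001] proved that set cover with sets of size at most $D$ is NP-hard to approximate within $\ln D-O(\ln\ln D)$.

**Theorem 1.** *For either likelihood and every large constant $D$, it is NP-hard to solve Problem 1 with $k(\ln D-O(\ln\ln D))$ edges.*

*Proof.* We use the reduction of Gomez-Rodriguez et al. [2010]. Given $m$ sets of size at most $D$ on $N$ elements, create one node per set and one sink. For each element, create a cascade that hits the sets containing it at time $0$ and the sink at time $1$. Let all $P_c(u,v)$ be equal, and let $\beta/\varepsilon>m^N$.

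An uncovered element contributes $0$ to $F$. A covered element contributes between $\ln(\beta/\varepsilon)-\ln m$ and $\ln(\beta/\varepsilon)$. Hence every cover scores higher than every non-cover. A minimum cover has at least $N/D$ sets. Solving Problem 1 for all $k$ between $N/D$ and $m$, and keeping the smallest cover found, therefore approximates set cover within the same factor. ∎

## 3. A fractional formulation and the NetMatch algorithm

We first relax the problem. The relaxation provides a target value, a distribution from which to sample edges, and a measure of how far below the target we can afford to fall.

### 3.1 A fractional formulation

Let $\mathcal X$ be the set of vectors $x$, indexed by candidate edges, with $0\le x_i\le1$ and $\sum_i x_i\le k$. Given $x\in\mathcal X$ and a base network $G_0$, put $\ell_a=f_a(G_0)$ and

$$p_a(s)=\sum_{i\notin G_0}x_i\,\psi(w_{ai}-s),\qquad h_a(j)=\min_{s\ge\ell_a}\{s+j\,p_a(s)\},\qquad H(x,G_0)=\sum_a h_a(1).$$

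Each $p_a$ is convex and nonincreasing.

**Proposition 1.** *In time polynomial in the input size and $\log(1/\delta)$, one can find $x\in\mathcal X$ such that $H(x,G_0)\ge\mathrm{OPT}-\delta$ for $G_0=\{i:x_i>1/8\}$.*

*Proof.* Let $x^*$ be the indicator vector of an optimal network $G^*$, and let $G_0$ be any base. Start from a level $s\ge\ell_a$ and apply the update $s\mapsto s+\psi(w_{ai}-s)$ once for each $i\in G^*\setminus G_0$. The update is monotone in $s$, so by (1) the final level is at least $f_a(G^*)$. The level never decreases, so the total increase is at most $p_a(s)$, computed with $x^*$. Thus $H(x^*,G_0)\ge\mathrm{OPT}$ for every base.

For a fixed base, $H$ is a minimum of affine functions of $x$ with polynomially bounded coefficients. So there is a neighborhood $\mathcal Y$ of $x^*$ in $\mathcal X$, of radius $\delta/\mathrm{poly}$, on which $H\ge\mathrm{OPT}-\delta/4$ for every base.

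Run the ellipsoid method on $\mathcal X$. At a query point $x$, take the base $\{i:x_i>1/8\}$ and cut along an affine function attaining the minimum, to sufficient precision. If the value at $x$ is below $\mathrm{OPT}-\delta/2$, the cut retains all of $\mathcal Y$. By the usual volume argument, this cannot happen at every one of polynomially many queries. Return the best query. ∎

Fix this $x$ and $G_0$, and write $H=H(x,G_0)$. Note that $|G_0|\le 8k$.

**The value of a doubled budget.** Define

$$d_a=h_a(2)-h_a(1),\qquad \Delta=\sum_a d_a,$$

and let $s_a$ attain the minimum in $h_a(2)$. Since $h_a(1)\le s_a+p_a(s_a)=h_a(2)-p_a(s_a)$,

$$p_a(s_a)\le d_a\qquad\text{and}\qquad h_a(1)\le s_a+d_a.\tag{2}$$

If $s_a>\ell_a$, convexity gives $-p_a'(s)\ge1/2$ for almost all $s\le s_a$. For all trees, $p_a$ is smooth and $\psi\ge\psi'$. Hence

$$s_a>\ell_a\ \Longrightarrow\ d_a\ge p_a(s_a)\ge-p_a'(s_a)\ge\tfrac12\qquad\text{(all trees)}.\tag{3}$$

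The next proposition shows that greedy steps move toward a value above $H$. They can therefore repair a shortfall of $O(\Delta)$ with $O(k)$ edges.

**Proposition 2.** *If $G\supseteq G_0$ and $F(G)<H+\Delta/2$, some edge increases $F$ by at least $(H+\Delta/2-F(G))/(2k)$.*

*Proof.* Write $f=f_a(G)$. By (1) and $\sum_i x_i\le k$, it suffices to show for each $a$ that

$$f+2\sum_{i\notin G}x_i\,\psi(w_{ai}-f)\ \ge\ h_a(1)+d_a/2.$$

We may assume $f<h_a(1)+d_a/2$. Including the terms $i\in G\setminus G_0$ would turn the left side into $f+2p_a(f)\ge h_a(1)+d_a$. So we need these terms to total at most $d_a/2$.

For the best tree they vanish. For all trees they total at most

$$\tfrac14\sum_{i\in G\setminus G_0}e^{w_{ai}-f}=\tfrac14\big(1-e^{\ell_a-f}\big)\le\tfrac14\min(1,f-\ell_a).$$

If $s_a>\ell_a$, this is at most $d_a/2$ by (3). If $s_a=\ell_a$, then $f-\ell_a\le3d_a/2$ by (2), which also suffices. ∎

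### 3.2 The NetMatch algorithm

We may assume that $D$ exceeds a large constant. Set

$$\xi=\frac1{\ln D},\qquad \mu=\frac{\sqrt{\ln\ln D}}{(\ln\ln\ln D)^4},\qquad t=\ln(D/\mu).$$

For each infection, let $m_a(s)=x(\{i\notin G_0:w_{ai}\ge s\})$. Let $\theta_a$ be the largest real number with $m_a(\theta_a)\ge1-\xi$, and let

$$B_a=\{i\notin G_0:w_{ai}\ge\theta_a\}.$$

If there is no such number, put $\theta_a=-\infty$ and leave $B_a$ undefined. A network that meets $B_a$ has $f_a\ge\theta_a$.

**Algorithm 1 (NetMatch).**

1. Run the greedy algorithm for $k$ steps.
2. Compute $x$ and $G_0$ by Proposition 1, and add $G_0$.
3. Add each edge $i\notin G_0$ independently with probability $1-\exp(-tx_i/(1-\xi))$.
4. Use greedy set cover to add edges that meet every $B_a$ missed in Step 3.
5. Add edges of largest marginal gain until $F\ge H$.

**Guarantees on likelihood and size.** We need to bound the lengths of Steps 4 and 5. We begin with the shortfall that Step 5 must repair.

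**Proposition 3.** *The network $G_1$ obtained after Step 4 satisfies $\mathbb E\,(H-F(G_1))^+=O(\Delta)$.*

*Proof.* By (2), it suffices to prove $\mathbb E\,(s_a-f_a(G_1))^+=O(d_a)$ for each $a$. Let $s_0=\max(\ell_a,\theta_a)$. Since $f_a(G_1)\ge s_0$, we may assume $s_0<s_a$. The expectation then equals

$$\int_{s_0}^{s_a}\Pr[f_a(G_1)<s]\,ds,\tag{4}$$

and $m_a(s)<1-\xi$ inside this interval.

Let $s_1$ be the infimum of the levels in $(s_0,s_a)$ at which $-p_a'<1-\xi/2$, or $s_1=s_a$ if there is none. On $(s_1,s_a)$, the function $s+p_a(s)$ has slope at least $\xi/2$ and lies between $h_a(1)$ and $h_a(2)$. Thus

$$s_a-s_1\le2d_a/\xi.$$

We also have $e^{-t/4}\le\xi$.

*Best tree.* Here $-p_a'=m_a$ almost everywhere. So $s_1=s_0$, and $m_a\ge1/2$ on the whole interval. The integrand in (4) is at most $e^{-t/2}$, and the integral is $O(d_a)$.

*All trees.* Many weak edges can now stand in for one strong edge. Let

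$$g(s)=\sum_{i\notin G_0:\ w_{ai}<s}x_i\,e^{w_{ai}-s},$$

and let $X$ be the sum of $e^{w_{ai}-s}$ over those edges in this sum that Step 3 selects. Each is selected with probability at least $x_i/2$. Hence

$$\Pr[X<1]\le e\,\mathbb E e^{-X}\le e^{1-g(s)/4}\le4/g(s).$$

Edges with $w_{ai}\ge s$ are selected independently of these, so

$$\Pr[f_a(G_1)<s]\le e^{-t\,m_a(s)}\min\big(1,4/g(s)\big).$$

Since $\psi'(r)\le\min(1,e^r)$, we have $-p_a'(s')\le m_a(s)+g(s)e^{s-s'}$ for every $s'$. Split the levels in (4) into three groups.

- If $m_a(s)<1/4$, taking $s'=s_a$ gives $g(s)\ge e^{s_a-s}/4$. These levels contribute at most $16$.
- The levels with $m_a(s)\ge1/4$ and $s\ge s_1$ contribute at most $e^{-t/4}\cdot2d_a/\xi\le2d_a$.
- If $m_a(s)\ge1/4$ and $s<s_1$, taking $s'=s_1$ gives $g(s)\ge\xi e^{s_1-s}/2$. These levels contribute at most $8e^{-t/4}/\xi\le8$.

By (3), the total is $O(d_a)$. ∎

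Step 4 is controlled by the following theorem, which we prove in Section 4. A *fractional cover* gives nonnegative weights to sets so that each element receives total weight at least $1$. We write $\tau^*(U)$ for the least total weight of a fractional cover of $U$.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $\mu\ge\omega\ge2$ and $\ln t\ge K\mu^2\omega^4\ln^2\mu$. Let $(S_i)$ be a finite set system on at most $\mu ke^t$ elements, and let $x$ be a fractional cover of total weight at most $k$. Select each $S_i$ independently with probability $1-e^{-tx_i}$, and let $U$ be the set of uncovered elements. Then*

$$\mathbb E\,\tau^*(U)\le2k/\omega.$$

We can now prove our main result.

**Theorem 3.** *For either likelihood and all sufficiently large $D$, Problem 1 can be solved in expected polynomial time with at most*

$$k\Big(\ln D-\tfrac12\ln\ln\ln D+4\ln\ln\ln\ln D+O(1)\Big)$$

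*edges. The first $k$ of these edges already achieve $(1-1/e)\,\mathrm{OPT}$.*

*Proof.* The last sentence is the guarantee of Nemhauser et al. [1978] for Step 1. Steps 1 and 2 add at most $9k$ edges.

Put $k'=k/(1-\xi)$. The number of edges added in Step 3 is dominated by a Poisson variable of mean $tk'\le tk+2k$. The median of a Poisson variable is less than its mean plus one [Choi 1994]. So with probability at least $1/2$, Step 3 adds at most $tk+3k$ edges.

For Step 4, take as elements the infections for which $B_a$ is defined, and as sets $S_i=\{a:i\in B_a\}$. The vector $x/(1-\xi)$ is a fractional cover of weight at most $k'$. Our parameters satisfy Theorem 2 with $\omega=\ln\mu$.

Each greedy step covers at least a $1/\tau^*(U)$ fraction of what remains of $U$. Step 4 therefore adds at most

$$\lceil\tau^*(U)\ln\mu\rceil+|U|/\mu\tag{5}$$

edges. Since $\mathbb E|U|\le Ne^{-t}\le\mu k$, the expectation of (5) is at most $4k'$. With probability at least $7/8$, Step 4 adds at most $32k'$ edges.

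By Proposition 3, with probability at least $7/8$ we have $H+\Delta/2-F(G_1)=O(\Delta)$. By Proposition 2, each iteration of Step 5 multiplies this gap by at most $1-1/(2k)$. After $O(k)$ iterations the gap is at most $\Delta/2$, which means $F\ge H$.

With probability at least $1/4$, all three events occur and the network has $k(t+O(1))$ edges. We repeat until the size bound holds.

Finally, $e^{F(G)}$ is a rational number of polynomial length, so distinct values of $F$ differ by at least $2^{-\mathrm{poly}}$. Choose $2\delta$ below this separation, and carry out the test in Step 5 to precision $\delta$. Then $F(\hat G)\ge\mathrm{OPT}-2\delta$, which forces $F(\hat G)\ge\mathrm{OPT}$. ∎

**Corollary 1.** *Let $\Lambda(D)=\ln D-(\frac12-o(1))\ln\ln\ln D$. The following can be found in expected polynomial time:*

*(a) for a set system whose sets have size at most $D$, a cover with at most $\Lambda(D)\,\tau^*$ sets;*

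*(b) for non-metric $k$-median with at most $Dk$ clients, at most $\Lambda(D)\,k$ centers whose cost is at most that of the best $k$ centers.*

*Proof.* For (a), there are at most $D\tau^*$ elements. Sample from an optimal fractional cover and apply Theorem 2 and (5) with $k=\tau^*$. For (b), apply Algorithm 1 to the best-tree objective, with weights equal to a large constant minus the costs. ∎

## 4. Covering what a random sample misses

We prove Theorem 2 by contradiction. If $\tau^*(U)$ is large, duality gives large weights on $U$ that sum to at most $1$ in every set. We find a time at which most pairs of elements in a set are still nearly independent. From then on, the weight that a set ends up with behaves like a Poisson sum. Such a sum has an upper tail, and this is incompatible with the bound of $1$.

### 4.1 A stable dual solution

In this section $B_a=\{i:a\in S_i\}$. We may assume that $x(B_a)=1$ for every $a$. To arrange this, split each set into copies that share its weight, and keep $a$ only in copies making up a $1/x(B_a)$ fraction of that weight. This can only increase $U$ and $\tau^*(U)$.

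Define the *overlap* $q_{ab}=x(B_a\cap B_b)$. Let set $i$ arrive according to a Poisson process of rate $x_i$ during $[0,t]$, independently over $i$. Let $\mathcal F_s$ be the history up to time $s$, and let $R$ be the collection of sets that have arrived by time $t$. Then $\mathbb E|U|\le\mu k$.

A *packing* is a vector $y\ge0$ on the elements with $y(S_i)\le1$ for all $i$. Every packing satisfies

$$y_a\le1,\qquad\sum_a y_a=\sum_i x_i\,y(S_i)\le k,\qquad\sum_b q_{ab}\,y_b\le1.\tag{6}$$

Let $y=y(R)$ maximize $Q(y)=\sum_a(2y_a-y_a^2)$ over packings supported on $U$. By linear programming duality, $2\sum_a y_a\ge Q(y)\ge\tau^*(U)$. So it suffices to refute the assumption

$$W:=\mathbb E\sum_a y_a\ \ge\ k/\omega.\tag{7}$$

**Proposition 4.** *If $R$ and $R'$ differ in $d$ sets, then $\|y(R)-y(R')\|_2^2\le4d$.*

*Proof.* Write $y'=y(R')$, and suppose first that $R\subseteq R'$. Then $y'$ is feasible for $R$, and strong concavity gives $Q(y)-Q(y')\ge\|y-y'\|_2^2$. Setting $y$ to zero on the $d$ new sets makes it feasible for $R'$ and lowers $Q$ by at most $2d$. Hence $\|y-y'\|_2^2\le2d$. In general, compare both collections with $R\cup R'$. ∎

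**Refilling.** We use the following observation twice. Condition on no set of $B_a$ arriving during some interval, and then add independent Poisson arrivals of the sets of $B_a$ during that interval. The result has the unconditioned law. We call this operation *refilling $a$*.

### 4.2 A time at which overlaps are small

Let $\phi^s=\mathbb E[y\mid\mathcal F_s]$, which is again a packing, and let $Z_i^s=\phi^s(S_i)$.

**Proposition 5.** *Assume (7). Let $\Gamma\ge4$, and let $n\ge1$ be an integer with $\Gamma^n\le t$. There is $\sigma\in[1,t]$ with the following property. Put $q_0=1/((\Gamma-1)\sigma)$, write $a\sim b$ if $q_{ab}\ge q_0$, and let $\phi=\phi^{t-\sigma}$. Then*

$$\mathbb E\sum_i x_i\sum_{a,b\in S_i:\ a\sim b}\phi_a\phi_b\ \le\ \frac{600\,k\ln\mu}{n}.$$

*Proof.* For $s<s'$, consider the weights that result from survival alone:

$$\tilde\phi_a=e^{s'-s}\,\phi_a^s\cdot\mathbf 1[\text{no set of }B_a\text{ arrives in }(s,s']].$$

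They satisfy $\mathbb E[\tilde\phi\mid\mathcal F_s]=\phi^s$. Put

$$\mathcal E(s)=\mathbb E\sum_a\phi_a^s\ln\big(e^{t-s}\phi_a^s\big),\qquad M_i=\sum_{a\in S_i}\Big(\sqrt{\phi_a^{s'}}-\sqrt{\tilde\phi_a}\Big)^2.$$

The martingale property and the inequality $p\ln(p/r)-p+r\ge(\sqrt p-\sqrt r)^2$ give

$$\mathcal E(s')-\mathcal E(s)=\mathbb E\sum_a\phi_a^{s'}\ln\frac{\phi_a^{s'}}{\tilde\phi_a}\ \ge\ \mathbb E\sum_i x_iM_i.$$

We have $\mathcal E(t)\le0$, and convexity gives $\mathcal E(0)\ge W\ln(W/(\mu k))\ge-k\ln(\mu\omega)$. Also, each $Z_i^s$ is a martingale in $[0,1]$. Thus $\mathcal E(s)+\mathbb E\sum_i x_i(Z_i^s)^2$ is nondecreasing and grows by at most $4k\ln\mu$ in total.

Among the times $t(1-\Gamma^{-j})$, $0\le j\le n$, there are therefore two consecutive ones, $s<s'$, with

$$\mathbb E\sum_i x_i\Big(M_i+(Z_i^{s'}-Z_i^s)^2\Big)\le\eta k,\qquad\eta=\frac{4\ln\mu}{n}.\tag{8}$$

Set $\sigma=t-s'$, so that $s'-s=1/q_0$ and $\phi=\phi^{s'}$.

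Let $\tilde Z_i=\tilde\phi(S_i)$, let $T(r)=\min(r,2)$, and define

$$V_i=(\tilde Z_i-Z_i^s)\big(T(\tilde Z_i)-T(Z_i^s)\big).$$

The triangle inequality gives $\big|\sqrt{\tilde Z_i}-\sqrt{Z_i^{s'}}\big|\le\sqrt{M_i}$, and so $|\tilde Z_i-Z_i^{s'}|\le2\sqrt{M_i}+M_i$. If $M_i\le1$, then $V_i\le18M_i+2(Z_i^{s'}-Z_i^s)^2$. If $M_i>1$, then $V_i\le2|\tilde Z_i-Z_i^s|\le8M_i$. By (8),

$$\mathbb E\sum_i x_iV_i\le18\eta k.$$

Let $\tilde Z_i^{+a}$ be the value of $\tilde Z_i$ after refilling $a$ on $(s,s']$. By the refilling observation, $\mathbb E[\tilde\phi_aT(\tilde Z_i^{+a})]=\mathbb E[\phi_a^sT(\tilde Z_i)]$. Hence

$$\mathbb EV_i=\mathbb E\big[(\tilde Z_i-Z_i^s)T(\tilde Z_i)\big]=\mathbb E\sum_{a\in S_i}\tilde\phi_a\big(T(\tilde Z_i)-T(\tilde Z_i^{+a})\big).$$

Every term on the right is nonnegative. Refilling $a$ covers each $b\sim a$ with probability at least $1-1/e>1/2$. Consequently,

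$$\mathbb E\sum_i x_i\,\mathbf 1[\tilde Z_i\le2]\sum_{a,b\in S_i:\ a\sim b}\tilde\phi_a\tilde\phi_b\le36\eta k.$$

It remains to replace $\tilde\phi$ by $\phi$. Since $(p-2r)^+\le2(\sqrt p-\sqrt r)^2$ and $\phi(S_i)\le1$,

$$\sum_{a,b\in S_i:\ a\sim b}\phi_a\phi_b\le4\sum_{a,b\in S_i:\ a\sim b}\tilde\phi_a\tilde\phi_b+4M_i.$$

When $\tilde Z_i>2$, we instead bound the left side by $1$. This is at most $6M_i$, because then $M_i\ge(\sqrt2-1)^2$. Summing over $i$ gives the bound $150\eta k$. ∎

From now on, fix $\sigma$, $q_0$, $\sim$ and $\phi$ as in Proposition 5, and write $\mathcal F=\mathcal F_{t-\sigma}$. Note that $a\sim a$ and $q_0\sigma\le2/\Gamma$.

### 4.3 Decoupling an element from its distant neighbors

The weight of an element is almost uncorrelated with any smooth statistic of the elements that overlap it only slightly.

**Proposition 6.** *For each $a$, let $Y_a$ be a function from packings to $[0,1]$, determined by $\mathcal F$, such that*

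$$|Y_a(y)-Y_a(y')|\le\sum_{b\not\sim a}q_{ab}\,|y_b-y_b'|.\tag{9}$$

*Let $y^*$ be a function of $R$ with $0\le y^*\le y$, and let $\phi^*=\mathbb E[y^*\mid\mathcal F]$. Then*

$$\Big|\mathbb E\sum_a(y_a^*-\phi_a^*)\,Y_a(y)\Big|=O\big(\mu k\,\Gamma^{-1/16}\big).$$

*Proof.* Put $\bar Y_a=\mathbb E[Y_a(y)\mid\mathcal F]$ and $\nu_a=\mathbb E\big[|Y_a(y)-\bar Y_a|\bigm|\mathcal F\big]$.

*Step 1: the statistics are concentrated.* Let $\rho=q_0\sqrt\Gamma\le1$. Given $\mathcal F$, form a set $A$ by including each $a$ with probability $\rho\phi_a$, independently of each other and of $R$. For $a\in A$, record the sign $\chi_a\in\{\pm1\}$ of $Y_a(y)-\bar Y_a$. Given $(\mathcal F,A)$, the vector $\chi$ has entropy at most $|A|$, and $\mathbb E|A|\le\rho k$.

We construct a collection $R'$ that is close to $R$ but carries no information about $\chi$. Order the sets. Let $\zeta_i$ indicate that set $i$ arrives in $(t-\sigma,t]$, and put

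$$r_i=\mathbb E\zeta_i\le\sigma x_i,\qquad\hat r_i=\mathbb E[\zeta_i\mid\mathcal F,A,\chi,\zeta_1,\dots,\zeta_{i-1}].$$

By the chain rule for relative entropy,

$$\sum_i\mathbb E\big(\sqrt{\hat r_i}-\sqrt{r_i}\big)^2\le I(\zeta;\chi\mid\mathcal F,A)\le\rho k.$$

Given $(\mathcal F,A,\chi)$, generate pairs $(\zeta_i,\zeta_i')$ in order, with conditional means $\hat r_i$ and $r_i$, so that they disagree with probability $|\hat r_i-r_i|$. Let $R'$ consist of the arrivals in $\mathcal F$ and the sets with $\zeta_i'=1$. Given $\mathcal F$, it has the same law as $R$ and is independent of $(A,\chi)$.

Since $\mathbb E\hat r_i=r_i$, the Cauchy–Schwarz inequality shows that $R$ and $R'$ differ in at most $2k\sqrt{\rho\sigma}$ sets in expectation. Write $y'=y(R')$. The support of $y-y'$ has expected size at most $2\mu k$, so Proposition 4 gives

$$\mathbb E\|y-y'\|_1\le4k\sqrt\mu\,(\rho\sigma)^{1/4}.$$

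Let $L_b=\sum_{a\in A:\ a\not\sim b}q_{ab}$. By (6), given $\mathcal F$ it has mean at most $\rho$ and variance at most $\rho q_0$. Given $\mathcal F$, it is independent of $y$, and separately of $y'$. Therefore

$$\begin{aligned}\rho\,\mathbb E\sum_a\phi_a\nu_a&=\mathbb E\sum_{a\in A}\chi_a\big(Y_a(y)-Y_a(y')\big)\\&\le\rho\,\mathbb E\|y-y'\|_1+\mathbb E\sum_b(L_b-\rho)^+(y_b+y_b')\\&\le\rho\,\mathbb E\|y-y'\|_1+2k\sqrt{\rho q_0}.\end{aligned}$$

As $\rho\sigma\le2\Gamma^{-1/2}$ and $q_0/\rho=\Gamma^{-1/2}$, we obtain

$$\mathbb E\sum_a\phi_a\nu_a=O\big(k\sqrt\mu\,\Gamma^{-1/8}\big).\tag{10}$$

*Step 2: the survival of $a$ barely affects $Y_a$.* The expression in the proposition equals $|\mathbb E\sum_a y_a^*(Y_a(y)-\bar Y_a)|$. Let $y^{+a}$ be the optimal packing after refilling $a$ on $(t-\sigma,t]$. The expression is then at most

$$\mathbb E\sum_a y_a\,|Y_a(y)-Y_a(y^{+a})|+\mathbb E\sum_a y_a\,|Y_a(y^{+a})-\bar Y_a|.\tag{11}$$

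Refilling adds at most $\sigma$ sets in expectation, and both packings are supported on $U$. By (9), Proposition 4 and Cauchy–Schwarz, the first term of (11) is at most

$$2\sqrt{q_0\sigma}\ \mathbb E\sum_a y_a\Big(\sum_{b\in U}q_{ab}\Big)^{1/2}\le2\sqrt{q_0\sigma}\,\Big(k\,\mathbb E\sum_{b\in U}\sum_a q_{ab}y_a\Big)^{1/2}\le2k\sqrt{\mu q_0\sigma}.$$

For the second term, let $\pi_a=\Pr[a\in U\mid\mathcal F]$, and condition on $\mathcal F$. The summand for $a$ has expectation at most $\phi_a$. Because $y_a\le\mathbf 1[a\in U]$, the refilling observation also bounds this expectation by $\pi_a\nu_a$. It is therefore at most $\sqrt{\pi_a\phi_a\nu_a}$. By Cauchy–Schwarz and (10), the second term is at most

$$\Big(\mu k\ \mathbb E\sum_a\phi_a\nu_a\Big)^{1/2}=O\big(\mu k\,\Gamma^{-1/16}\big).\qquad∎$$

### 4.4 Proof of Theorem 2

Assume (7), and set

$$z=\frac1{4\omega},\qquad\kappa=\frac z\mu,\qquad\alpha=\frac{z\kappa}2,\qquad\lambda=\frac2\kappa\ln\frac2z,\qquad n=\Big\lceil\frac{600\ln\mu}{\alpha z}\Big\rceil,\qquad\Gamma=e^{K_0\lambda},$$

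where $K_0$ is a large absolute constant. Then $n\ln\Gamma=O(\mu^2\omega^4\ln^2\mu)$. For large enough $K$ we have $\Gamma^n\le t$, so Propositions 5 and 6 apply.

**Discarding small weights and large overlaps.** Let $y_a^*=y_a\mathbf 1[y_a\ge\kappa]$ and $\phi^*=\mathbb E[y^*\mid\mathcal F]$. This discards expected weight at most $\kappa\mu k=zk$. Next, let

$$S_i'=\Big\{b\in S_i:\sum_{a\in S_i:\ a\sim b}\phi_a\le\alpha\Big\}.$$

By Proposition 5, $\mathbb E\sum_i x_i\,\phi(S_i\setminus S_i')\le zk$. Since $W\ge4zk$, it follows that $\mathbb E\sum_i x_i\,\phi^*(S_i')\ge2zk$. Thus the family $J=\{i:\phi^*(S_i')\ge z\}$ satisfies $\mathbb E\,x(J)\ge zk$. Both $J$ and the sets $S_i'$ are determined by $\mathcal F$.

**Comparing two exponential moments.** Define

$$\Phi=\mathbb E\sum_{i\in J}x_i\,e^{\lambda y(S_i')}\ \ge\ zk,\qquad Y_a(y)=\sum_{i\in J:\ a\in S_i'}x_i\exp\Big(\lambda\sum_{b\in S_i':\ b\not\sim a}y_b\Big).$$

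Each exponent in $Y_a$ omits $y_a$, which is at least $\kappa$ whenever $y_a^*>0$. Together with $y^*(S_i')\le1$, this gives

$$\mathbb E\sum_a y_a^*Y_a(y)\le e^{-\lambda\kappa}\,\Phi=\frac{z^2}4\Phi.\tag{12}$$

On the other hand, by the definition of $S_i'$,

$$\sum_{a\in S_i'}\phi_a^*\sum_{b\in S_i':\ b\sim a}y_b\ \le\ \alpha\,y(S_i')\ \le\ \alpha.$$

For $i\in J$ the weights $\phi_a^*$ on $S_i'$ total at least $z$. Jensen's inequality therefore gives

$$\sum_{a\in S_i'}\phi_a^*\exp\Big(-\lambda\sum_{b\in S_i':\ b\sim a}y_b\Big)\ge z\,e^{-\lambda\alpha/z}=\frac{z^2}2.$$

Multiplying by $x_ie^{\lambda y(S_i')}$ and summing over $J$ yields

$$\mathbb E\sum_a\phi_a^*Y_a(y)\ge\frac{z^2}2\Phi.\tag{13}$$

The functions $Y_a/(\lambda e^\lambda)$ take values in $[0,1]$ and satisfy (9). Combining (12), (13) and Proposition 6, we get

$$\frac{z^3k}4\le\frac{z^2}4\Phi=O\big(\lambda e^\lambda\mu k\,e^{-K_0\lambda/16}\big).$$

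Since $\lambda\ge\max(\mu,1/z)$, this is false for a sufficiently large absolute $K_0$. Hence $W<k/\omega$, and $\mathbb E\,\tau^*(U)\le2W\le2k/\omega$. ∎

## 5. Further related work

The best-tree objective is the maximization form of non-metric $k$-median. Lin and Vitter [1992] introduced the filtering idea behind our sets $B_a$, and obtained cost within $1+\epsilon$ of optimal with $O(k\epsilon^{-1}\log N)$ centers. The closest result to Theorem 3 is that of Young [2025], who matches the optimal cost with fewer than $k(1+2\ln(N/k))$ centers. We remove the factor $2$ and also treat the sum over trees. Young's explicit bound remains better for small $D$. Fixing the large coordinates inside the ellipsoid method, as in Proposition 1, follows Carr et al. [2000].

For sets of size at most $D$, Johnson [1974] and Lovász [1975] proved the ratio $H_D=\ln D+O(1)$, where $H_D$ is the harmonic number. Local search has subtracted constants from it, giving $H_D-1/2$ [Duh and Fürer 1997] and, asymptotically, $H_D-0.6402$ [Fürer and Yu 2011]. Slavík [1997] proved the ratio $\ln N-\ln\ln N+O(1)$ in terms of the size of the whole universe, which gives no improvement when $D$ is fixed and $N$ grows. We know of no earlier ratio below $\ln D$ by an amount that tends to infinity with $D$.

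Section 4 adapts three standard techniques. The choice of time in Proposition 5 is an energy-increment argument, as in proofs of regularity lemmas. The sequential coupling in Proposition 6 is Marton's [1986] transportation argument. The comparison between conditioned and unconditioned laws comes from the Chen–Stein method for Poisson approximation [Chen 1975].

## 6. Conclusions

The $1-1/e$ guarantee for diffusion network inference can be raised to $1$ at a cost that depends only on the amount of data per edge. For both likelihoods, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best overhead achievable in polynomial time lies between

$$\ln D-O(\ln\ln D)\qquad\text{and}\qquad\ln D-\left(\tfrac12-o(1)\right)\ln\ln\ln D.$$

The second-order term remains open. It would also be useful to extend Corollary 1(a) to sets with costs, and to find a combinatorial algorithm that achieves Theorem 3 at a speed comparable to NetInf.
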